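\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{asmpt}[thm]{Assumption}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\Sph}{\mathbb S}
\newcommand{\E}{\mathscr E}
\newcommand{\D}{\operatorname{D}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Geo}{\operatorname{Geo}}
\newcommand{\CAT}{\operatorname{CAT}}
\newcommand{\one}{\mathbf 1}
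\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Cavitation, Curvature and $\sqrt n$-Inference for Sinkhorn Geodesics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hessian of the Sinkhorn divergence defines a geodesic distance on probability measures. The existing $\sqrt n$-limit theory for its geodesics treats them as solutions of a smooth ODE. This is justified when the interpolating densities stay bounded away from zero, and whether they do was left open. We show that for Mat\'ern costs on a ball, in every dimension, the hypotheses of that theory hold only on a null set. For almost every pair of fully supported endpoints, no nonconjugate solution of the ODE stays among the probability measures, and if the endpoints are close, the minimizing geodesic opens a vacuum. We then develop a theory that needs no positivity. For costs of finite Sobolev smoothness, the Sinkhorn space is $\CAT(K)$, any two measures within a fixed distance are joined by a unique geodesic, and this geodesic is Lipschitz in its endpoints. For Mat\'ern costs the curvature is nowhere bounded below. The probability-valued geodesic between two empirical measures converges at rate $n^{-1/2}$ at every such pair, and more generally wherever the energy grows quadratically. At almost all of these pairs it has a Gaussian limit and the bootstrap is consistent. In contrast, for the quadratic cost on two concentric circles, uniqueness fails at arbitrarily small distances.
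\end{abstract}

\section{Introduction}

The Sinkhorn divergence \citep{GPC,Fey} is a debiased entropic transport cost that can be estimated at the parametric rate in any dimension. \citet{LLMST} used its Hessian as a metric tensor and obtained a geodesic distance $d_S$ on probability measures. The geodesics of $d_S$ are an entropic counterpart of displacement interpolation. They can be computed \citep{LLS}, and they are natural candidates for reconstructing an evolving population from snapshots. This raises a statistical question: how well does the geodesic between two empirical measures estimate the geodesic between the populations?

\citet{SGM} gave the first result in this direction. For costs of finite smoothness, with the Mat\'ern family as their example, they derived the geodesic equation and proved a central limit theorem for its solution between empirical endpoints. The equation ignores the constraint $\mu_t\ge0$, so their estimator is a curve of distributions that need not be measures. To connect it with $d_S$, they assume that the population geodesic is unique, has nonconjugate endpoints, and has a density bounded away from zero at all times. They leave open whether this lower bound is inherited from the endpoints, report an experiment suggesting that it may be, and ask what happens without it.

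We show that the lower bound is not inherited. For Mat\'ern costs, the geodesic between two close, smooth, positive densities almost always \emph{cavitates}: during a set of times of positive measure, it gives no mass to some open set. Inference for the geodesic must therefore handle an active constraint. We show that this can be done. If $(\widehat\mu_{n,t})_t$ is any minimizing geodesic between the empirical measures, then
\[
\sup_{t}d_S(\widehat\mu_{n,t},\mu_t)=O_{\mathbb P}(n^{-1/2})
\qquad\text{and}\qquad
\sqrt n\,(\widehat\mu_{n,t}-\mu_t)_{t\in[0,1]}\rightsquigarrow\mathbb Z,
\]
where $\mathbb Z$ is a centered Gaussian process. The rate holds at every nondegenerate pair of endpoints, and the limit law at almost every one. Nondegeneracy means quadratic growth of the energy. We prove it for all pairs within a fixed distance of each other, and for all pairs whatsoever when the kernel is sufficiently wide. The measures may be singular.

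\medskip
\noindent\emph{Contributions.} The results are of two kinds.
\begin{enumerate}
\item \emph{Analytical:} We prove generic cavitation (Theorem~\ref{thm:cav}), uniqueness and Lipschitz stability of the constrained geodesics (Theorem~\ref{thm:stab}), and an upper curvature bound together with the absence of any lower one (Theorem~\ref{thm:curv}). Proposition~\ref{prop:quad} shows that local uniqueness can fail for the quadratic cost.
\item \emph{Statistical:} For the probability-valued plug-in geodesic we prove a finite-sample $n^{-1/2}$ bound (Theorem~\ref{thm:rate}), Hadamard differentiability almost everywhere (Theorem~\ref{thm:had}), and a Gaussian limit with bootstrap consistency (Theorem~\ref{thm:clt}).
\end{enumerate}

\noindent\emph{Outline of the paper.} Section~\ref{sec:geom} states the geometric results, which are proved in Appendix~\ref{app:proofs}. Section~\ref{sec:stat} derives the limit theorems, and Section~\ref{sec:disc} lists what remains open. Appendix~\ref{app:tools} collects classical tools.

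\subsection{Related Work}

\emph{Sinkhorn Geometry.} Existence of geodesics is due to \citet{LLMST}, as is the description of $\cP(X)$ as a convex cone intersected with a Hilbert sphere. \citet{LLS} prove that spatial and temporal discretizations converge. \citet{MX} study the metric and its curvature tensor at finitely supported measures as $\varepsilon\to0$, and \citet{Nav} constructs a Levi-Civita connection on positive Sobolev densities over closed manifolds. Our starting point is the smooth extension of the metric in \citet{SGM}. We also adapt two of their devices: exponential tilts of whole curves, and interpolation between spatial and temporal regularity. We know of no earlier local uniqueness theorem or Alexandrov curvature bound for $d_S$.

\medskip
\emph{Geodesics with Obstacles.} Almost convex subsets inherit upper curvature bounds \citep{Lyt,AB}, and our $\CAT(K)$ bound applies this principle. The stability proof is a truncation argument of Stampacchia type. The cavitation proof writes the differential of an exponential map as an explicit operator plus a compact one, an idea familiar from hydrodynamics \citep{EMP}.

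\medskip
\emph{Statistical Inference.} Limit theorems for entropic costs and potentials \citep{MNW,GKRS} rest on smooth optimality conditions. Here the optimality condition is a variational inequality. We replace the implicit function theorem by the infinite-dimensional Rademacher theorem \citep{Aro,Phe}, localized as in proofs of Stepanov's theorem \citep{Bon}.

\subsection{Notation}

We write $\cM(X)$, $\cM_+(X)$ and $\cP(X)$ for the finite signed, finite nonnegative and probability measures on $X$. The reproducing kernel Hilbert space of $k_c=e^{-c/\varepsilon}$ is $\cH$, with inner product $\ip\cdot\cdot$, norm $\|\cdot\|$ and unit sphere $\Sph$. The Riesz map $H_c:\cH^*\to\cH$ sends a measure $\sigma$ to $\int k_c(\cdot,y)\,d\sigma(y)$, and the dual norm $\|\mu-\nu\|_*$ is the maximum mean discrepancy. Multiplication by $f$ is $L_f$, so that $L_f^*H_c\sigma=H_c(f\sigma)$. The orthogonal projection onto $\beta^\perp$ is $\Pi_\beta$. Derivatives in direction $h$ are written $\D_h$, and $\rightsquigarrow$ is weak convergence in the sense of outer expectations. Constants $C$ may change from line to line.

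\subsection{Preliminaries}

Except in Proposition~\ref{prop:quad}, we use the domain and costs of \citet{SGM}, without their assumption on densities.

\begin{asmpt}[Standing assumptions]\label{ass}
The domain $X\subset\R^d$ is the closed ball of radius $R$ about the origin, and $k_c(x,y)=\kappa(x-y)$. The function $\kappa$ is continuous, even and strictly positive, and $\widehat\kappa(\omega)\asymp(1+|\omega|^2)^{-s}$. Here $s$ is an integer with $s>m+d/2$ for some integer $m>d/2$.
\end{asmpt}

In particular $s-1>d/2$, and $\cH=H^s(X)$ is a Banach algebra in which positive functions are invertible. The cost is \emph{Mat\'ern} if $\widehat\kappa(\omega)=b(a^2+|\omega|^2)^{-s}$ with $a,b>0$. We drop the constant factor $\varepsilon/2$ from the metric.

\medskip
\emph{The Metric.} Let $B_\mu=e^{-f_{\mu,\mu}/\varepsilon}$, where $f_{\mu,\mu}$ is the self-transport potential of $\mu$. Then $B_\mu=H_c(\mu/B_\mu)$, and $B$ is a homeomorphism from $\cP(X)$ onto the compact set
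\[
\cB=H_c[\cM_+(X)]\cap\Sph,
\]
with inverse $M(\beta)=\beta H_c^{-1}\beta$ \citep[Theorem 4.8]{LLMST}. For positive $\beta\in\cH$ put
\[
J_\beta u=L^*_{\Pi_\beta u/\beta}\,\beta,
\qquad
S_\beta=(\id+J_\beta)(\id-J_\beta)^{-1}.
\]
We use the following facts from \citet[Appendix C.3]{SGM}. The operator $J_\beta$ is self-adjoint and kills $\beta$. The set $U_+=\{\beta>0:\|J_\beta\|_{\rm op}<1\}$ is open and contains $\cB$. On $U_+$ the maps $J$ and $S$ are smooth, and $M$ is a local diffeomorphism into $\cH^*$. Finally, for $h,v\perp\beta$,
\begin{equation}\label{eq:DS}
\ip{(\D_hS_\beta)v}{v}=2\ip{\beta\psi^2-L^*_{\psi^2}\beta}{h},
\qquad\text{where }\beta\psi=(\id-J_\beta)^{-1}v .
\end{equation}
These maps are built from bounded multilinear maps and inversions, so they are real analytic. Since $M$ is injective on the compact set $\cB$, the map $B$ extends analytically to a neighborhood of $\cP(X)$ in $\cH^*$.

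The Sinkhorn distance is given by
\begin{equation}\label{eq:dS}
d_S^2(\mu,\nu)=\min\Big\{\int_0^1\ip{S_{\beta_t}\dot\beta_t}{\dot\beta_t}\,dt:\ \beta\in H^1([0,1];\cH),\ \beta_t\in\cB,\ \beta_0=B_\mu,\ \beta_1=B_\nu\Big\}.
\end{equation}
The minimum is attained \citep[Theorem 5.4]{LLMST}. By a \emph{geodesic} we always mean a minimizer, or the corresponding curve $\mu_t=M(\beta_t)$.

\medskip
\emph{Ambient Geodesics.} An \emph{ambient geodesic} is a solution of the Euler--Lagrange equation of the same energy on $U_+\cap\Sph$, without the constraint $\beta_t\in\cB$. Put $p=S_\beta\dot\beta$, $\xi=(\id+J_\beta)^{-1}p$ and $\psi=\xi/\beta$. Formula \eqref{eq:DS} gives the tangential part of $\dot p$, and differentiating $\ip p\beta=0$ gives the normal part. The equation becomes
\begin{equation}\label{GE}
\dot\beta=2\xi-p,
\qquad
\dot p=\frac{\xi^2}{\beta}-L^*_{\psi^2}\beta-\mathsf e\,\beta,
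\qquad \mathsf e=\ip p{2\xi-p}.\tag{GE}
\end{equation}
An ambient geodesic is \emph{nonconjugate} if the differential of $p_0\mapsto\beta_1$ is an isomorphism from $\beta_0^\perp$ onto $\beta_1^\perp$.

\medskip
\emph{Almost Every Pair.} For $f\in\cH$ let $\mu^f=e^f\mu/\mu(e^f)$.

\begin{defn}
A property holds for \emph{almost every tilt} of $(\mu,\nu)$ if, for every Gaussian measure $\mathsf G$ on $\cH^2$ with full support, it holds at $(\mu^{\theta_0},\nu^{\theta_1})$ for $\mathsf G$-almost every $\theta=(\theta_0,\theta_1)$.
\end{defn}

Some such measures $\mathsf G$ are carried by smooth functions. Taking $\mu$ and $\nu$ uniform then gives random smooth positive densities, drawn from a logistic Gaussian process prior.

\section{Constrained Sinkhorn Geometry}\label{sec:geom}

\subsection{A Convex Chart}

Let $A=\{z\in\cH:\ip z\one=1\}$ and $A_0=\one^\perp$. The radial projection $z\mapsto z/\|z\|$ is an analytic diffeomorphism from $A$ onto an open hemisphere. It maps the compact \emph{convex} set $\cC=H_c[\cP(X)]$ onto $\cB$. Let $G_z$ be the pullback of the metric, a bilinear form on $A_0$. By compactness, on some neighborhood of $\cC$ in $A$ the form $G$ and its first two derivatives are bounded, and $G_z(v,v)\ge g_0\|v\|^2$ with $g_0>0$.

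The chart $\mu\mapsto z_\mu=B_\mu/\ip{B_\mu}\one$ and its inverse extend smoothly to neighborhoods of compact sets, so both are Lipschitz. Since $\cC$ is convex,
\begin{equation}\label{eq:equiv}
d_S(\mu,\nu)\asymp\|z_\mu-z_\nu\|\asymp\|\mu-\nu\|_* .
\end{equation}
In this chart, \eqref{eq:dS} minimizes $\E(z)=\int_0^1G_z(\dot z,\dot z)\,dt$ over the $H^1$ curves in $\cC$ from $z_\mu$ to $z_\nu$, which we call \emph{competitors}. Minimizers have constant speed, so all geodesics are Lipschitz with a common constant.

\begin{lemma}[The multiplier]\label{lem:mult}
For every geodesic $\gamma$ there is $\Lambda\in L^2_{\rm loc}((0,1);A_0)$ such that $\D_h\E(\gamma)=\int\ip{\Lambda_t}{h_t}\,dt$ for all compactly supported $h\in H^1((0,1);A_0)$. For almost every $t$,
\begin{equation}\label{eq:VI}
\ip{\Lambda_t}{y-\gamma_t}\ge0\quad\text{for all }y\in\cC,
\end{equation}
and $\supp\mu_t\ne X$ whenever $\Lambda_t\neq0$. If $\Lambda=0$, then $\gamma/\|\gamma\|$ is an ambient geodesic.
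\end{lemma}

The proof is in Appendix~\ref{app:mult}.

\subsection{Uniqueness and Stability}

\begin{defn}[Nondegeneracy]
Let $\lambda>0$. A pair $(\mu,\nu)$ is \emph{$\lambda$-nondegenerate} if it has a geodesic $\gamma$ such that $\E(z)\ge\E(\gamma)+\lambda\|\dot z-\dot\gamma\|_{L^2}^2$ for every competitor $z$. It is \emph{nondegenerate} if this holds for some $\lambda>0$. The geodesic is then unique.
\end{defn}

\begin{thm}[Uniqueness and stability]\label{thm:stab}
There are positive constants $r_0,\lambda_0,\tau_0,C$, depending only on $X$ and $\kappa$, with the following properties.
\begin{enumerate}
\item[(a)] Every pair with $d_S(\mu,\nu)\le r_0$ is $\lambda_0$-nondegenerate. If its geodesic is an ambient geodesic, then it is nonconjugate.
\item[(b)] Let $(\mu,\nu)$ be $\lambda$-nondegenerate, with geodesic $(\mu_t)$. For every pair $(\mu',\nu')$ and every geodesic $(\mu'_t)$ joining it,
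\[
\sup_{t\in[0,1]}\|\mu'_t-\mu_t\|_*\le C(1+\lambda^{-1})\big(\|\mu'-\mu\|_*+\|\nu'-\nu\|_*\big).
\]
\item[(c)] If moreover $(\mu',\nu')=(\mu^{\theta_0},\nu^{\theta_1})$ with $\|\theta\|\le\tau_0$, then the two geodesics satisfy $\|\gamma'-\gamma\|_{H^1}\le C(1+\lambda^{-1})\|\theta\|$ in the convex chart.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:stab}. The difficulty in (b) is that moving the endpoints changes the set of competitors, and $\cC$ has empty interior. We compare the two geodesics by exchanging the part of their difference that exceeds its size at the endpoints.

\begin{rmk}[Subsets and wide kernels]\label{rmk:wide}
The proof uses only the bounds on the metric and the chart, the convexity of $\cC$, and its invariance under tilts. It therefore applies, with the same constants, to $\cP(Y)$ for any compact $Y\subset X$. Using the kernel $\kappa(\cdot/\ell)$ on $X$ amounts to using $\kappa$ on $Y=X/\ell$. By \eqref{eq:equiv}, $\cP(Y)$ has diameter at most $r_0$ when $\ell$ is large. For such length scales, every conclusion below about pairs at distance at most $r_0$ applies to all pairs.
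\end{rmk}

\subsection{Cavitation}

We say that a geodesic \emph{cavitates} if $\supp\mu_t\ne X$ for a set of times of positive Lebesgue measure.

\begin{thm}[Generic cavitation]\label{thm:cav}
Let the cost be Mat\'ern, and let $\mu,\nu\in\cP(X)$ with $\supp\nu=X$. The following hold for almost every tilt $(\mu',\nu')$ of $(\mu,\nu)$.
\begin{enumerate}
\item[(a)] No nonconjugate ambient geodesic from $B_{\mu'}$ to $B_{\nu'}$ stays in $\cB$.
\item[(b)] Every geodesic from $\mu'$ to $\nu'$ either cavitates or is an ambient geodesic with conjugate endpoints.
\item[(c)] If $d_S(\mu',\nu')\le r_0$, the unique geodesic has a nonzero multiplier and cavitates.
\end{enumerate}
The exceptional tilts lie in countably many hypersurfaces of $\cH^2$, so they also form a meagre set.
\end{thm}

The proof is in Appendix~\ref{app:cav}. The obstruction comes from the term $\xi^2/\beta$ in \eqref{GE}. The potential $H_c\sigma$ of a measure on $X$ solves an elliptic equation outside $X$, and hence satisfies a boundary condition on $\partial X$. The operation $\xi\mapsto\xi^2/\beta$ does not preserve this condition. For example, if $d=1$ and $\kappa(x)=(1+|x|)e^{-|x|}$, every such potential $f$ satisfies $(\partial_x+1)^2f(R)=0$. If $\beta$ and $\xi=\beta\psi$ satisfy this condition, then
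\[
(\partial_x+1)^2(\xi^2/\beta)(R)=2\beta(R)\psi'(R)^2 .
\]
Thus a measure-valued solution must obey an additional boundary condition. The main work is to turn this restriction on the velocity into a restriction on the endpoints.

\begin{rmk}[Consequences for the ambient theory]
The central limit theorems in \citet[Section 3.5]{SGM} assume a nonconjugate geodesic with uniformly positive density. By (b), for Mat\'ern costs these hypotheses hold only on a null and meagre set of pairs. For sufficiently close endpoints, their estimator converges to the short ambient geodesic, which is nonconjugate. By (a), for almost every such pair this limit is not the Sinkhorn geodesic. Theorem~\ref{thm:cav} gives no lower bound on the size of the vacuum, which may be invisible on a fixed grid.
\end{rmk}

\subsection{Curvature}

Recall that for $K>0$ a geodesic space is $\CAT(K)$ if its triangles of perimeter less than $2\pi/\sqrt K$ are at least as thin as those on the sphere of curvature $K$.

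\begin{thm}[Curvature]\label{thm:curv}
The space $(\cP(X),d_S)$ is $\CAT(K)$ for some $K<\infty$. For Mat\'ern costs, no nonempty open subset has curvature bounded below in the sense of Alexandrov.
\end{thm}

The proof is in Appendix~\ref{app:curv}. The situation is the reverse of Wasserstein space, which is nonnegatively curved \citep[Section 7.3]{AGS} and, for $d\ge2$, has nonunique geodesics at every scale. Such nonuniqueness returns when the kernel is Gaussian. The following example should be compared with Remark~\ref{rmk:wide}, which gives local uniqueness on every compact set under Assumption~\ref{ass}.

\begin{prop}[Symmetry breaking for the quadratic cost]\label{prop:quad}
Let $Y\subset\R^2$ be the union of two concentric circles, let $c(x,y)=|x-y|^2$, and let $\varepsilon>0$. Let $\mu\ne\nu$ be rotation-invariant measures in $\cP(Y)$ that charge both circles. Then no geodesic in $\cP(Y)$ from $\mu$ to $\nu$ is rotation invariant, and there is a continuum of such geodesics. In particular $(\cP(Y),d_S)$ is not $\CAT(K)$ for any $K$.
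\end{prop}

The proof is in Appendix~\ref{app:quad}.

\section{Limit Theorems without Positivity}\label{sec:stat}

Let $\Geo:\cP(X)^2\to C([0,1];\cH^*)$ be any map that selects a geodesic for each pair. Let $\widehat\mu_n$ and $\widehat\nu_n$ be the empirical measures of independent i.i.d.\ samples of size $n$ from $\mu$ and $\nu$. The estimator is
\[
(\widehat\mu_{n,t})_{t\in[0,1]}=\Geo(\widehat\mu_n,\widehat\nu_n).
\]
It takes values in $\cP(X)$, and it is the object that the schemes of \citet{LLS} approximate. All results in this section hold for every cost in Assumption~\ref{ass}.

\subsection{The Parametric Rate}

\begin{thm}[Finite-sample bound]\label{thm:rate}
Let $(\mu,\nu)$ be $\lambda$-nondegenerate. For all $n\ge1$ and $x>0$, on an event of probability at least $1-2e^{-x}$,
\[
\sup_{t\in[0,1]}d_S(\widehat\mu_{n,t},\mu_t)\le C(1+\lambda^{-1})\,\frac{1+\sqrt x}{\sqrt n},
\]
where $C$ depends only on $X$ and $\kappa$. In particular, the bound is uniform over all pairs with $d_S(\mu,\nu)\le r_0$.
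\end{thm}

\begin{proof}
We have $\mathbb E\|\widehat\mu_n-\mu\|_*^2\le\kappa(0)/n$. Changing one observation changes $\|\widehat\mu_n-\mu\|_*$ by at most $\sqrt{2\kappa(0)}/n$. By the bounded differences inequality, $\|\widehat\mu_n-\mu\|_*\le(1+\sqrt x)\sqrt{\kappa(0)/n}$ with probability at least $1-e^{-x}$. The same holds for $\nu$. Now apply Theorem~\ref{thm:stab}(b) and \eqref{eq:equiv}.
\end{proof}

\subsection{Linearization of the Geodesic}

Let $\mathbb T_\mu$ be the closure in $\cH^*$ of $\{(f-\mu(f))\mu:f\in\cH\}$. Call a nondegenerate pair $(\mu,\nu)$ \emph{regular} if every selection $\Geo$ is Hadamard differentiable there, tangentially to $\mathbb T_\mu\times\mathbb T_\nu$, with one and the same bounded linear derivative $\D\Geo$.

\begin{thm}[Differentiability almost everywhere]\label{thm:had}
Let $\mu,\nu\in\cP(X)$ be arbitrary. For almost every tilt of $(\mu,\nu)$, if the tilted pair is nondegenerate, then it is regular.
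\end{thm}

Empirical measures are in general not tilts of the population. We first differentiate along tilts, and then use Theorem~\ref{thm:stab}(b) to pass to arbitrary perturbations.

\begin{proof}
Fix $\mathsf G$ and write $P(\theta)=(\mu^{\theta_0},\nu^{\theta_1})$. Fix $\lambda>0$ and a closed ball in $\cH^2$ of diameter $\tau_0$. Let $\Theta$ be the set of $\theta$ in this ball for which $P(\theta)$ is $\lambda$-nondegenerate. Countably many such sets cover all nondegenerate tilts, so it suffices to treat one.

Let $\gamma(\theta)$ be the geodesic of $P(\theta)$ in the convex chart. Tilts compose additively, so Theorem~\ref{thm:stab}(c) shows that $\gamma:\Theta\to H^1([0,1];\cH)$ is Lipschitz. The set $\Theta$ is closed. Indeed, if $\theta^k\to\theta$ with $\theta^k\in\Theta$, then $\gamma(\theta^k)$ converges in $H^1$. Every competitor for $P(\theta)$ is an $H^1$-limit of competitors for $P(\theta^k)$, obtained by the tilting in Appendix~\ref{app:stab}. Hence the growth inequality passes to the limit.

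By Kirszbraun's theorem, $\gamma$ extends to a Lipschitz map $F$ on $\cH^2$. Choose a countable set $V$ of Cameron--Martin directions that is dense in $\cH^2$. By Lemma~\ref{lem:gauss}, for almost every $\theta\in\Theta$ the map $F$ has a bounded linear G\^ateaux derivative at $\theta$, and $0$ is a density point of $\{\tau:\theta+\tau v\in\Theta\}$ for every $v\in V$. Fix such a $\theta$. The closure of the range of $\D P(\theta)$ is $\mathbb T=\mathbb T_{\mu^{\theta_0}}\times\mathbb T_{\nu^{\theta_1}}$.

Let $\tau_n\to0$, let $P_n\in\cP(X)^2$ satisfy $(P_n-P(\theta))/\tau_n\to\zeta\in\mathbb T$, and let $\gamma^n$ be any geodesic of $P_n$. Given $v\in V$, choose $\tau_n'$ with $\tau_n'/\tau_n\to1$ and $\theta+\tau_n'v\in\Theta$. Apply Theorem~\ref{thm:stab}(b) at the $\lambda$-nondegenerate pair $P(\theta+\tau'_nv)$. This gives
\[
\|\gamma^n-F(\theta+\tau_n'v)\|_\infty\le C_\lambda\|P_n-P(\theta+\tau_n'v)\|_*,
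\]
and therefore
\begin{equation}\label{eq:had}
\limsup_{n\to\infty}\Big\|\frac{\gamma^n-\gamma(\theta)}{\tau_n}-\D_vF(\theta)\Big\|_\infty\le C_\lambda\|\zeta-\D_vP(\theta)\|_* .
\end{equation}
Take $P_n=P(\theta+\tau_nv')$ with $v'\in V$, and use \eqref{eq:had} for both $v$ and $v'$. We obtain $\|\D_{v-v'}F(\theta)\|_\infty\le C_\lambda\|\D_{v-v'}P(\theta)\|_*$. By density, $\D F(\theta)=\mathcal L\circ\D P(\theta)$ for a bounded linear map $\mathcal L:\mathbb T\to C([0,1];\cH)$. Letting $\D_vP(\theta)\to\zeta$ in \eqref{eq:had} shows that $(\gamma^n-\gamma(\theta))/\tau_n\to\mathcal L\zeta$ uniformly in $t$. Composing with the smooth inverse of the chart finishes the proof.
\end{proof}

\subsection{Central Limit Theorem and Bootstrap}

Let $\mathbb G_\mu$ and $\mathbb G_\nu$ be independent Brownian bridges, viewed as Gaussian elements of $\cH^*$. Let $\widehat\mu_n^B$ and $\widehat\nu_n^B$ be the empirical measures of independent bootstrap resamples of size $n$.

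\begin{thm}[Limit theory for the Sinkhorn geodesic]\label{thm:clt}
At every regular pair $(\mu,\nu)$, and hence at almost every nondegenerate tilt of any pair,
\[
\sqrt n\,\big(\Geo(\widehat\mu_n,\widehat\nu_n)-\Geo(\mu,\nu)\big)\rightsquigarrow\mathbb Z:=\D_{(\mathbb G_\mu,\mathbb G_\nu)}\Geo
\qquad\text{in }C([0,1];\cH^*),
\]
and $\mathbb Z$ is a centered Gaussian element. Conditionally on the data, $\sqrt n\,(\Geo(\widehat\mu_n^B,\widehat\nu_n^B)-\Geo(\widehat\mu_n,\widehat\nu_n))$ converges weakly to $\mathbb Z$ in outer probability.
\end{thm}

\begin{proof}
The Dirac masses are bounded in the separable Hilbert space $\cH^*$. The central limit theorem in Hilbert space gives $\sqrt n(\widehat\mu_n-\mu,\widehat\nu_n-\nu)\rightsquigarrow(\mathbb G_\mu,\mathbb G_\nu)$. In particular the unit ball of $\cH$ is Donsker, so the bootstrap processes have the same conditional limit \citep[Theorem 3.6.1]{VW}. If $f\in\cH$ annihilates $\mathbb T_\mu$, then testing against $(f-\mu(f))\mu$ gives $\operatorname{Var}_\mu f=0$, and so $\mathbb G_\mu(f)=0$ almost surely. By separability, $\mathbb G_\mu\in\mathbb T_\mu$ almost surely, and likewise for $\nu$. Both claims now follow from the functional delta method \citep[Theorems 3.9.4 and 3.9.11]{VW}.
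\end{proof}

For Mat\'ern costs and fully supported endpoints within distance $r_0$, Theorems~\ref{thm:cav} and~\ref{thm:clt} apply together. Almost every such geodesic cavitates, and its plug-in estimator is nevertheless asymptotically Gaussian.

\section{Discussion}\label{sec:disc}

Sinkhorn interpolation is an obstacle problem, and for Mat\'ern costs on a ball the obstacle is active for typical close endpoints. The convexity of the obstacle is enough to preserve $\sqrt n$-inference.

Several questions remain. For narrow kernels and distant endpoints, nondegeneracy is a hypothesis. We do not know whether it holds almost everywhere, or whether the conjugate alternative in Theorem~\ref{thm:cav}(b) can be removed. We also do not know whether every nondegenerate pair is regular. Our limit theorem controls the curve uniformly in time, but not its initial velocity, so it does not cover the logarithmic map. The cavitation proof uses the boundary of $X$ and does not apply to closed manifolds. Finally, Proposition~\ref{prop:quad} does not settle local uniqueness for the quadratic cost on a convex domain.

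\appendix

\section{Technical Tools}\label{app:tools}

\begin{lemma}[Gaussian null sets]\label{lem:gauss}
Let $\mathsf G$ be a Gaussian measure with full support on a separable Hilbert space.
\begin{enumerate}
\item[(i)] A Lipschitz map into a Hilbert space has a bounded linear G\^ateaux derivative $\mathsf G$-almost everywhere.
\item[(ii)] If $\Theta$ is closed and $v$ is a Cameron--Martin direction, then $0$ is a density point of $\{\tau:\theta+\tau v\in\Theta\}$ for $\mathsf G$-almost every $\theta\in\Theta$.
\item[(iii)] Let $F$ be an analytic map from an open set into a separable Banach space. The zeros of $F$ near which $F$ does not vanish identically lie in countably many hypersurfaces, and they form a $\mathsf G$-null set.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the theorem of \citet{Aro} and \citet{Phe}. The Cameron--Martin space is dense, and along any of its nonzero directions $\mathsf G$ disintegrates into absolutely continuous measures on lines. Hence (ii) follows from Lebesgue's density theorem.

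For (iii), let $k\ge1$ be the order of the zero. Then the zero lies in $\{g=0,\ \D g\ne0\}$ for some $g=\phi(\D^{k-1}_{v_1,\dots,v_{k-1}}F)$, where $\phi$ belongs to a countable separating family of functionals and the $v_i$ belong to a countable dense set. Near each point of this hypersurface, $g$ is strictly monotone along some Cameron--Martin direction. The hypersurface therefore locally meets each line in that direction at most once, and it is null.
\end{proof}

We use four facts from metric geometry.
\begin{enumerate}
\item[(M1)] Suppose a complete subset of a space of curvature at most $K_0$ has intrinsic distances at most $r+A_1^2r^3/24+o(r^3)$, where $r$ is the ambient distance. Then it has intrinsic curvature at most $K_0+A_1^2$ \citep[Theorem 1]{AB}.
\item[(M2)] A compact geodesic space of curvature at most $K$, in which points at distance less than $\pi/\sqrt K$ are joined by a unique geodesic, is $\CAT(K)$ \citep[Chapter II.4]{BH}.
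\item[(M3)] Compact Gromov--Hausdorff limits of $\CAT(K)$ spaces are $\CAT(K)$ \citep[Chapter II.3]{BH}.
\item[(M4)] Suppose curvature is bounded below, and $m$ is an interior point of a sufficiently short geodesic from $a$ to $b$. Then $d(a,m')+d(m',b)-d(a,b)=O(d(m,m')^2)$ as $m'\to m$. This follows from hinge comparison, because adjacent angles sum to $\pi$ \citep[Chapters 4 and 10]{BBI}.
\end{enumerate}

\section{Proofs for Section~\ref{sec:geom}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:mult}}\label{app:mult}

Write $\D_h\E(\gamma)=\int\ip{\pi}{\dot h}+\ip fh\,dt$, where $\pi$ and $f$ represent the functionals $2G_\gamma(\dot\gamma,\cdot)$ and $h\mapsto(\D_hG)_\gamma(\dot\gamma,\dot\gamma)$ on $A_0$. Both are bounded. By convexity, $\D_h\E(\gamma)\ge0$ whenever $\gamma+h$ is a competitor.

Let $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$, and let $\Delta$ denote the time increment of small step $\tau>0$. Test the inequality for $\gamma$ with $\chi^2\Delta\gamma$, and the inequality for $\gamma_{\cdot+\tau}$ with $-\chi^2\Delta\gamma$. Both variations produce convex combinations of points of $\cC$. Adding the two inequalities gives
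\[
\int\ip{\Delta\pi}{\chi^2\Delta\dot\gamma+2\chi\dot\chi\Delta\gamma}+\ip{\Delta f}{\chi^2\Delta\gamma}\,dt\le0 .
\]
We have $\|\Delta\gamma\|\le C\tau$ and $\|\Delta\pi\|+\|\Delta f\|\le C(\|\Delta\dot\gamma\|+\tau)$. We also have $\ip{\Delta\pi}{\Delta\dot\gamma}\ge2g_0\|\Delta\dot\gamma\|^2-C\tau\|\Delta\dot\gamma\|$. Hence
\[
\|\chi\Delta\dot\gamma\|_{L^2}^2\le C_\chi\big(\tau\|\chi\Delta\dot\gamma\|_{L^2}+\tau^2\big),
\]
so $\gamma\in H^2_{\rm loc}$. Put $\Lambda=f-\dot\pi$. Testing with $h=\chi(y-\gamma)$, for $y$ in a countable dense subset of $\cC$, gives \eqref{eq:VI}.

Write $\gamma_t=H_c\alpha_t$. The probability measure $\alpha_t$ has the same support as $\mu_t$. Taking $y=k_c(\cdot,x)$ in \eqref{eq:VI} shows that the continuous function $x\mapsto\Lambda_t(x)-\alpha_t(\Lambda_t)$ is nonnegative. Its $\alpha_t$-integral is zero, so it vanishes on $\supp\mu_t$. If this support is $X$, then $\Lambda_t$ is constant, and it is zero because $\Lambda_t\perp\one$. Finally, $\Lambda=0$ is the Euler--Lagrange equation $\dot\pi=f$. \qed

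\subsection{Proof of Theorem~\ref{thm:stab}}\label{app:stab}

At an $H^1$ curve $y$ in $\cC$, the second derivative of the energy is
\begin{equation}\label{eq:hess}
\D^2_{u,w}\E(y)=\int_0^1 2G_y(\dot u,\dot w)+2(\D_uG)_y(\dot y,\dot w)+2(\D_wG)_y(\dot y,\dot u)+(\D^2_{u,w}G)_y(\dot y,\dot y)\,dt .
\end{equation}

\emph{Part (a).} If $h_0=h_1=0$, then $\|h\|_\infty\le\|\dot h\|_{L^2}$. So there is $\eta>0$ such that, whenever $\|\dot y\|_{L^2}\le\eta$,
\begin{equation}\label{eq:coerc}
\D^2_{h,h}\E(y)\ge(2g_0-C\eta-C\eta^2)\|\dot h\|^2_{L^2}\ge g_0\|\dot h\|_{L^2}^2 .
\end{equation}
Set $r_0=\sqrt{g_0}\,\eta/2$. A geodesic $\gamma$ of length at most $r_0$ has $\|\dot\gamma\|_{L^2}\le\eta/2$. Let $z$ be a competitor. If $\|\dot z\|_{L^2}\le\eta$, then Taylor's formula along the segment from $\gamma$ to $z$, together with $\D_{z-\gamma}\E(\gamma)\ge0$, gives $\E(z)-\E(\gamma)\ge\frac12g_0\|\dot z-\dot\gamma\|_{L^2}^2$. If $\|\dot z\|_{L^2}>\eta$, then
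\[
\E(z)-\E(\gamma)\ge\tfrac34g_0\|\dot z\|_{L^2}^2\ge\tfrac13g_0\|\dot z-\dot\gamma\|_{L^2}^2 .
\]
So we may take $\lambda_0=g_0/3$.

Suppose $\gamma$ is ambient. By \eqref{eq:coerc} and the Lax--Milgram theorem, the linearized Euler--Lagrange equation has exactly one solution with $h_0=0$ and any prescribed $h_1\in A_0$. This is nonconjugacy.

\medskip
\emph{Part (b).} Let $h=\gamma'-\gamma$ and $\rho(t)=G_{\gamma_t}(h_t,h_t)^{1/2}$. Both geodesics are uniformly Lipschitz, so $\|\dot h\|+|\dot\rho|\le C$. Fix $\delta>\max(\rho(0),\rho(1))$ and split
\[
h=u+w,\qquad u=(1-\delta/\rho)_+\,h ,
\]
with $u=0$ where $\rho=0$. For $a,b\in[0,1]$, the curve $y=\gamma+au+bw$ lies at each time on the segment $[\gamma_t,\gamma'_t]\subset\cC$. The curve $\gamma+u$ has the endpoints of $\gamma$, and $\gamma+w$ has those of $\gamma'$. Nondegeneracy of $\gamma$ and minimality of $\gamma'$ give
\begin{equation}\label{eq:swap}
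\lambda\|\dot u\|_{L^2}^2\le\E(\gamma+u)-\E(\gamma)+\E(\gamma+w)-\E(\gamma+u+w)=-\int_0^1\!\!\int_0^1\D^2_{u,w}\E(y)\,da\,db .
\end{equation}
We claim that the integrand in \eqref{eq:hess} is at least $-C\delta N$, where $N=\|u\|+\|\dot u\|$.

On $\{\rho\le\delta\}$ the integrand vanishes almost everywhere, because $u$ and $\dot u$ do. On $\{\rho>\delta\}$ put $e=h/\rho$, so that $u=(\rho-\delta)e$ and $w=\delta e$. Differentiate, in turn, the identities $h=\rho e$, $G_\gamma(e,e)=1$, $\rho-\delta=G_\gamma(u,u)^{1/2}$ and $u=(\rho-\delta)e$. This yields
\[
\rho\|\dot e\|\le C,\qquad |G_\gamma(e,\dot e)|\le C,\qquad|\dot\rho|\le CN,\qquad(\rho-\delta)\|\dot e\|\le CN .
\]
In particular $\dot w$, $\dot u$ and $\dot y$ are bounded. For the leading term,
\[
G_\gamma(\dot u,\dot w)=\delta\dot\rho\,G_\gamma(e,\dot e)+\delta(\rho-\delta)G_\gamma(\dot e,\dot e)\ge-C\delta N .
\]
Since $\|y-\gamma\|\le C\rho$, replacing $G_\gamma$ by $G_y$ costs at most $C\rho\|\dot u\|\delta\|\dot e\|\le C\delta N$. The second term in \eqref{eq:hess} is at most $C(\rho-\delta)\delta\|\dot e\|\le C\delta N$ in absolute value. The last two terms are bounded by $C\delta N$ because $\|w\|\le C\delta$. This proves the claim.

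Now \eqref{eq:swap} gives $\lambda\|\dot u\|_{L^2}^2\le C\delta\|\dot u\|_{L^2}$. Hence $\|h\|_\infty\le\|u\|_\infty+\|w\|_\infty\le C(1+\lambda^{-1})\delta$. Let $\delta$ decrease to $\max(\rho(0),\rho(1))$ and use \eqref{eq:equiv}.

\medskip
\emph{Part (c).} Define $\Phi(f,z_\sigma)=z_{\sigma^f}$ for $f\in\cH$ and $\sigma\in\cP(X)$. This map extends smoothly to a neighborhood of the compact set $\{0\}\times\cC$. So for some $\tau_0>0$, its derivatives of order at most three are bounded on $\{\|f\|\le\tau_0\}\times\cC$. Put
\[
(T_\theta z)_t=\Phi\big((1-t)\theta_0+t\theta_1,\,z_t\big).
\]
Then $T_\theta$ maps competitors for $(\mu,\nu)$ to competitors for $(\mu',\nu')$, and its inverse is $T_{-\theta}$. On $H^1$-bounded sets of curves in $\cC$, we have $\|T_\theta z-z\|_{H^1}\le C\|\theta\|$, and $(\theta,z)\mapsto\E(T_\theta z)$ has bounded second derivatives. Since $T_0=\id$, the function $\Psi=\E-\E\circ T_\theta$ is $C\|\theta\|$-Lipschitz on such sets.

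Let $y=T_{-\theta}\gamma'$. Minimality of $\gamma'$ gives $\E(T_\theta y)\le\E(T_\theta\gamma)$, so
\[
\lambda\|\dot y-\dot\gamma\|_{L^2}^2\le\E(y)-\E(\gamma)\le\Psi(y)-\Psi(\gamma)\le C\|\theta\|\,\|\dot y-\dot\gamma\|_{L^2}.
\]
Together with $\|\gamma'-y\|_{H^1}\le C\|\theta\|$, this proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:cav}}\label{app:cav}

For a Mat\'ern cost, convolution with $\kappa$ inverts a differential operator $\mathscr D$, a positive multiple of $(a^2-\Delta)^s$. Its bilinear form is
\[
(\mathscr Dg)(\varphi)=\sum_{|i|\le s}c_i\int_{\R^d}\partial^ig\,\partial^i\varphi,\qquad c_i>0 .
\]
The space $\cH^*$ consists of the elements of $H^{-s}(\R^d)$ supported in $X$, and $H_c\sigma=(\mathscr D^{-1}\sigma)|_X$.

The boundary obstruction becomes visible one derivative above $\cH$. Let $\cW=H^{s+1}(X)$, a Banach algebra that embeds compactly in $\cH$. Since $s-1>d/2$, the map $x\mapsto\delta_x$ is continuous into $H^{1-s}(\R^d)$. So $H_c$ maps $\cM(X)$ boundedly into $\cW$, and it maps weakly convergent sequences to norm convergent ones. Define
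\[
\cW_0=\text{the closure of }H_c[\cM(X)]\text{ in }\cW .
\]
Call an operator \emph{smoothing} if it is bounded from the norm of $\cH$ to that of $\cW$. Such an operator is compact on both spaces.

\begin{lemma}[Adjoint multiplication]\label{lem:comm}
\leavevmode
\begin{enumerate}
\item[(i)] The map $(f,g)\mapsto L_f^*g-fg$ is bounded bilinear from $\cW\times\cH$ to $\cW$. Hence $(f,g)\mapsto L_f^*g$ is bounded bilinear on $\cW$, and $L_f^*\cW_0\subset\cW_0$ for $f\in\cW$.
\item[(ii)] For $\beta\in\cB$, the maps $f\mapsto L_f^*\beta$ and $J_\beta$ are smoothing, uniformly in $\beta$, and take values in $\cW_0$. The operator $\id+J_\beta$ is an automorphism of $\cW$ and of $\cW_0\cap\beta^\perp$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $f$ boundedly to $H^{s+1}(\R^d)$, and extend $g$ as $\mathscr D^{-1}H_c^{-1}g\in H^s(\R^d)$. Then $L_f^*g-fg$ is the restriction to $X$ of $\mathscr D^{-1}(f\mathscr Dg-\mathscr D(fg))$. So it suffices to bound $f\mathscr Dg-\mathscr D(fg)$ in $H^{1-s}$. Its value at a test function $\varphi$ is
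\[
\sum_{|i|\le s}c_i\int\partial^ig\,[\partial^i,f]\varphi-\partial^i\varphi\,[\partial^i,f]g .
\]
Recall the product estimate $\|\partial^ju\,\partial^{j'}v\|_{L^2}\le C\|u\|_{H^k}\|v\|_{H^k}$, valid for $|j|+|j'|\le k$ and $k>d/2$. Apply it with $u$ a first derivative of $f$, once with $k=s-1$ and once with $k=s$. This gives
\[
\|[\partial^i,f]\varphi\|_{L^2}\le C\|f\|_{H^s}\|\varphi\|_{H^{s-1}},
\qquad
\|[\partial^i,f]g\|_{H^1}\le C\|f\|_{H^{s+1}}\|g\|_{H^s}.
\]
Since $\|\partial^i\varphi\|_{H^{-1}}\le C\|\varphi\|_{H^{s-1}}$, the bound follows. The operator $L_f^*$ preserves $H_c[\cM(X)]$, and hence also its closure.

For (ii), write $\beta=H_c\alpha$. The measure $\alpha$ has mass $\ip\beta\one\le\|\one\|$, so $L_f^*\beta=H_c(f\alpha)$ lies in $\cW_0$ and has norm at most $C\|f\|_\infty$. The last claim follows from the identity $(\id+J_\beta)^{-1}=\id-J_\beta(\id+J_\beta)^{-1}$ on $\cH$.
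\end{proof}

\begin{lemma}[The boundary obstruction]\label{lem:obs}
For every $\beta\in\cB$ there is $\xi\in\cW_0\cap\beta^\perp$ with $\xi^2/\beta\notin\cW_0$.
\end{lemma}

\begin{proof}
Let $\bar f(r)$ be the mean of $f$ over $\{|x|=r\}$. For $f\in\cW$ we have $\bar f\in C^s[R/2,R]$, and the jet $\mathfrak jf=(\bar f(R),\dots,\bar f^{(s)}(R))$ is continuous on $\cW$. Subspaces of $\R^{s+1}$ are closed, so $\mathcal J:=\mathfrak j(\cW_0)$ equals $\mathfrak j(H_c[\cM(X)])$.

We first show that $(0,\dots,0,1)\notin\mathcal J$. Let $f=\mathscr D^{-1}\sigma\in H^{s+1}(\R^d)$ with $\sigma\in\cM(X)$, and suppose that $\bar f^{(i)}(R)=0$ for all $i<s$. Averaging over the orthogonal group, we may assume that $f$ is radial. Then $g=f\one_{\R^d\setminus X}$ belongs to $H^s(\R^d)$ and vanishes on $X$. Thus
\[
0=\sigma(g)=(\mathscr Df)(g)=\sum_ic_i\int|\partial^ig|^2 .
\]
So $f=0$ outside $X$. Since $\bar f$ is $C^s$ across $r=R$, we get $\bar f^{(s)}(R)=0$.

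The first $s$ components of $\mathfrak j$ define a continuous surjection $\cH\to\R^s$, and $H_c[\cM(X)]$ is dense in $\cH$. So there are radial $\xi_1,\xi_2\in H_c[\cM(X)]$ whose jets of order $s-1$ at $R$ are those of $r-R$ and $(r-R)^{s-1}$. The spherical mean of $\xi_1\xi_2/\beta$ is then $b(r-R)^s+o(|r-R|^s)$ with $b>0$. By the previous paragraph, $\xi_1\xi_2/\beta\notin\cW_0$. By polarization, $\xi^2/\beta\notin\cW_0$ for some $\xi\in\{\xi_1,\xi_2,\xi_1+\xi_2\}$. Replacing $\xi$ by $\Pi_\beta\xi$ changes $\xi^2/\beta$ by a linear combination of $\xi$ and $\beta$, which lies in $\cW_0$.
\end{proof}

\begin{lemma}[Regularity of measure-valued solutions]\label{lem:reg}
If an ambient geodesic stays in $\cB$, then $t\mapsto(\beta_t,p_t)$ is continuous in $\cW_0^2$. The vector field in \eqref{GE} is analytic on a neighborhood of this curve in $\cW^2$.
\end{lemma}

\begin{proof}
Fix $r\in(d/2,s-1)$. The curve of measures $\alpha_t=H_c^{-1}\beta_t$ is bounded in $H^{-r}(\R^d)$ and smooth in $H^{-s}(\R^d)$. Let $\alpha^k$ be its part with frequencies $2^k\le1+|\omega|<2^{k+1}$. Then $\|\alpha^k\|_{C^0_tL^2}\le C2^{kr}$ and $\|\alpha^k\|_{C^N_tL^2}\le C_N2^{ks}$. The Landau--Kolmogorov inequality gives
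\[
\|\alpha^k\|_{C^1_tL^2}\le C_N2^{k(r+(s-r)/N)} .
\]
For large $N$ the exponent $r+(s-r)/N$ is less than $s-1$, so $\sum_k\alpha^k$ converges in $C^1_tH^{1-s}$. Hence $\beta\in C^1([0,1];\cW)$, and $\dot\beta$ takes values in the closed subspace $\cW_0$. Moreover $p=\dot\beta+2J_\beta\xi=\dot\beta+2H_c(\psi\alpha)$ is continuous in $\cW_0$, because $\psi_t\alpha_t$ is weakly continuous.

By Lemma~\ref{lem:comm}(i), $J_\beta$ is a bounded operator on $\cW$ that depends analytically on positive $\beta\in\cW$. By part (ii), $\id+J_\beta$ is invertible on $\cW$ along the curve, and therefore near it. The other operations in \eqref{GE} are analytic on $\cW$ by part (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cav}]
Let $\Sigma$ be the set of initial data $(\beta_0,p_0)$ of nonconjugate ambient geodesics that stay in $\cB$. By Lemma~\ref{lem:reg}, $\Sigma$ lies in the separable analytic manifold
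\[
\mathcal T=\{(\beta,p)\in\cW^2:\|\beta\|=1,\ p\perp\beta\}.
\]
Near each point of $\Sigma$, the solution of \eqref{GE} is an analytic function of the initial data in $\mathcal T$, with values in $C([0,1];\cW^2)$. For a point of $\Sigma$, let $Q:\beta_0^\perp\to\beta_1^\perp$ be the differential of $p_0\mapsto\beta_1$ in $\cH$.

\medskip
\emph{Step 1: $Q$ is a multiplication operator up to a smoothing operator.} Let $(h,q,\eta)$ be the first variations of $(\beta,p,\xi)$. Write $\equiv$ for equality up to smoothing functions of $(h,q)$, with bounds uniform in $t$. Lemma~\ref{lem:comm} shows that, for $f\in\cW$, the variation of $L_f^*\beta$ is $\equiv fh$, provided the variation of $f$ is an $\cH$-bounded function of $(h,q)$.

Applying this to $\xi+L^*_{\Pi_\beta\xi/\beta}\beta=p$ gives $\eta\equiv q-\psi h$. The variation of $\xi^2/\beta$ is $2\psi\eta-\psi^2h$. The variation of $L^*_{\psi^2}\beta$ is $\equiv\psi^2h$, and that of $\mathsf e\beta$ is $\equiv\mathsf eh$. Thus
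\[
\frac d{dt}\begin{pmatrix}h\\q\end{pmatrix}\equiv\begin{pmatrix}-2\psi&1\\-4\psi^2-\mathsf e&2\psi\end{pmatrix}\begin{pmatrix}h\\q\end{pmatrix}.
\]
The entries of this matrix are continuous curves in the algebra $\cW$, and so are the entries of its fundamental solution. By Duhamel's formula, there is $j\in\cW$ such that $Q-L_j$ is smoothing on $\beta_0^\perp$.

\medskip
\emph{Step 2: inversion in $\cW$.} Since $Q$ is invertible, $L_j$ is Fredholm on $\cH$. This forces $j$ to have no zeros. Indeed, suppose $j(x_0)=0$. Take bump functions $f_n$ with $\|f_n\|=1$, supported in interior balls that shrink to $x_0$. They tend to zero weakly in $\cH$ and strongly in $H^{s-1}(X)$. By the Leibniz rule, $\|j'f_n\|\to0$ for every smooth $j'$ with $j'(x_0)=0$. Approximating $j$ in $\cH$ by such functions gives $\|jf_n\|\to0$, which is impossible for a Fredholm operator.

Therefore $1/j\in\cW$, and $Q^{-1}-L_{1/j}$ is smoothing. By Lemma~\ref{lem:comm}(i),
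\begin{equation}\label{eq:Qinv}
Q^{-1}-L^*_{1/j}\quad\text{is smoothing on }\beta_1^\perp .
\end{equation}
In particular, $Q$ is an isomorphism from $\cW\cap\beta_0^\perp$ onto $\cW\cap\beta_1^\perp$. By the inverse function theorem, each point of $\Sigma$ has a neighborhood $\mathcal N\subset\mathcal T$ on which $(\beta_0,p_0)\mapsto(\beta_0,\beta_1)$ is an analytic diffeomorphism onto an open subset of $(\Sph\cap\cW)^2$. Countably many such neighborhoods cover $\Sigma$. Fix one of them. For endpoints $(y_0,y_1)$ in its image, let
\[
F(y_0,y_1)\in C([0,1];(\cW/\cW_0)^2)
\]
be the class of the corresponding trajectory. The map $F$ is analytic. By Lemma~\ref{lem:reg}, it vanishes at the endpoints $(\beta_0,\beta_1)$ of every element of $\Sigma\cap\mathcal N$.

\medskip
\emph{Step 3: for such endpoints, $F(\beta_0,\cdot)$ does not vanish identically near $\beta_1$ in $\Sph\cap\cW_0$.} Suppose that it does. Then the map from the terminal point to the initial momentum sends a neighborhood of $\beta_1$ in $\Sph\cap\cW_0$ into $\cW_0\cap\beta_0^\perp$. Its differential is
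\[
Q^{-1}:\cW_0\cap\beta_1^\perp\to\cW_0\cap\beta_0^\perp .
\]
Both spaces are hyperplanes in $\cW_0$, and $L^*_{1/j}$ is an automorphism of $\cW_0$ with inverse $L_j^*$. By \eqref{eq:Qinv}, the differential is Fredholm of index zero. It is injective, and hence it is an isomorphism.

It follows that every momentum in a neighborhood of $p_0$ in $\cW_0\cap\beta_0^\perp$ generates a trajectory in $\cW_0^2$. Along such a trajectory $\dot p\in\cW_0$. At $t=0$, the terms $L^*_{\psi^2}\beta_0$ and $\mathsf e\beta_0$ in \eqref{GE} also lie in $\cW_0$. So $\xi^2/\beta_0\in\cW_0$, and by Lemma~\ref{lem:comm}(ii) this holds for all $\xi$ in a nonempty open subset of $\cW_0\cap\beta_0^\perp$. A quadratic map into $\cW/\cW_0$ that vanishes on an open set vanishes everywhere. This contradicts Lemma~\ref{lem:obs}.

\medskip
\emph{Step 4: passage to tilts.} The map $g\mapsto B_{\nu^g}$ is analytic from $\cH$ to $\cH$. It is also analytic into $\cW_0$, because
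\[
B_{\nu^g}=H_c(f_g\nu),\qquad f_g=\frac{e^g}{\nu(e^g)B_{\nu^g}},
\]
and $f\mapsto H_c(f\nu)$ is bounded from $\cH$ to $\cW_0$. The same holds for $\mu$. So $\widetilde F(\theta)=F(B_{\mu^{\theta_0}},B_{\nu^{\theta_1}})$ is analytic on an open subset of $\cH^2$.

Let $\theta$ be a tilt whose endpoints $(\beta_0,\beta_1)$ come from $\Sigma\cap\mathcal N$, so that $\widetilde F(\theta)=0$. Suppose that $\widetilde F$ vanishes near $\theta$. For positive $f\in\cH$ and $y=H_c(f\nu)$, we have $y/\|y\|=B_{\nu^g}$ with $g=\log(fy)$. This $g$ depends continuously on $f$, and at $f=f_{\theta_1}$ it equals $\theta_1$ up to an additive constant, which does not affect the tilt. Hence the analytic map $y\mapsto F(\beta_0,y/\|y\|)$ vanishes at $H_c(f\nu)$ for all $f$ near $f_{\theta_1}$. Its Taylor coefficients at $\beta_1$ therefore vanish on the subspace $\{H_c(f\nu):f\in\cH\}$.

This subspace is dense in $\cW_0$: since $\supp\nu=X$, every Dirac mass is a weak limit of probability measures $f\nu$. So the map vanishes near $\beta_1$ in $\cW_0$, contradicting Step 3. Thus $\widetilde F$ does not vanish identically near $\theta$. Lemma~\ref{lem:gauss}(iii), applied to each of the countably many $\mathcal N$, proves (a) and the statement about hypersurfaces.

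\medskip
\emph{Step 5: conclusion.} By Lemma~\ref{lem:mult}, a geodesic with nonzero multiplier cavitates, and a geodesic with zero multiplier is an ambient geodesic that stays in $\cB$. So (a) implies (b). Part (c) follows in the same way from (a) and Theorem~\ref{thm:stab}(a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:curv}}\label{app:curv}

\emph{The upper bound.} Let $(x_i)$ be dense in $X$, let $Y_N=\{x_1,\dots,x_N\}$, and let $\cC_N=H_c[\cP(Y_N)]$. The form $G$ restricts to a Riemannian metric on a neighborhood of the simplex $\cC_N$ in its affine span. The Christoffel map and its derivative are bounded, as multilinear maps, in terms of $g_0$ and the bounds on $\D G$ and $\D^2G$. So the sectional curvature is at most $K_0$, and straight segments have geodesic curvature at most $A_1$, with $K_0$ and $A_1$ independent of $N$.

Segments between points of $\cC_N$ stay in $\cC_N$. A segment whose endpoints are at ambient distance $r$ has length at most $r+A_1^2r^3/24+o(r^3)$. By (M1), $\cP(Y_N)$ has curvature at most $K_0+A_1^2$. By Remark~\ref{rmk:wide}, its geodesics of length at most $r_0$ are unique. By (M2), it is $\CAT(K)$ with $K=\max(K_0+A_1^2,\pi^2/r_0^2)$. Finally, $\cP(Y_N)$ converges to $\cP(X)$ in the Gromov--Hausdorff sense \citep[Theorem 3.2]{LLS}, so (M3) applies.

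\medskip
\emph{No lower bound.} Suppose that curvature is bounded below on a nonempty open set. This set contains a fully supported measure $\nu$. Apply Theorem~\ref{thm:cav}(c) to small tilts of $(\nu,\nu)$. We obtain a geodesic $\gamma$ with $\Lambda\ne0$, as short and as close to $\nu$ as we wish. Choose a Lebesgue point $t_0\in(0,1)$ of $\Lambda$ at which \eqref{eq:VI} holds and $\Lambda_{t_0}\ne0$. Since $\cC-\gamma_{t_0}$ spans a dense subspace of $A_0$, there is $v\in\cC-\gamma_{t_0}$ with $b:=\ip{\Lambda_{t_0}}v>0$.

For small $\delta>0$, let $z^\delta$ follow a geodesic from $\gamma_0$ to $\gamma_{t_0}+\delta v$ during $[0,t_0]$, and a geodesic from there to $\gamma_1$ during $[t_0,1]$. Let $L$ be the length of $\gamma$. The two pieces have lengths $t_0L+a_1$ and $(1-t_0)L+a_2$, where $a_i=O(\delta)$. By (M4), $a_1+a_2=O(\delta^2)$. Hence
\[
\E(z^\delta)-\E(\gamma)=2L(a_1+a_2)+O(\delta^2)=O(\delta^2).
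\]
By nondegeneracy, $h^\delta=(z^\delta-\gamma)/\delta$ is bounded in $H^1$. Taylor's formula then gives $\D_{h^\delta}\E(\gamma)\le C\delta$.

On the other hand, $\|h^\delta_t-v\|\le C|t-t_0|^{1/2}$. So on a sufficiently small interval $I$ centered at $t_0$, we have $\int_I\ip{\Lambda}{h^\delta}\ge b|I|/2$ for all small $\delta$. Let $\chi\in C_c^\infty(0,1)$ satisfy $\one_I\le\chi\le1$. The curve $\gamma+\delta(1-\chi)h^\delta$ is a competitor, and $\ip\Lambda{h^\delta}\ge0$ by \eqref{eq:VI}. Therefore
\[
\D_{h^\delta}\E(\gamma)\ge\D_{\chi h^\delta}\E(\gamma)\ge b|I|/2 .
\]
This is a contradiction as $\delta\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:quad}}\label{app:quad}

Here $\cH$ is the Gaussian RKHS on $Y$. For $\beta=H_c\alpha$ with $\alpha\ge0$, the operator $J_\beta$ is defined by its quadratic form $\int\xi^2\beta^{-1}d\alpha-\ip\xi\beta^2/\|\beta\|^2$, and it again has norm less than one \citep[Proposition 4.2]{LLMST}. Since $S_\beta=2(\id-J_\beta)^{-1}-\id$, the metric is
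\begin{equation}\label{eq:dual}
\ip{S_\beta v}v=2\max_{\xi\in\cH}\Big\{2\ip v\xi-\|\xi\|^2+\int\frac{\xi^2}\beta\,d\alpha-\frac{\ip\xi\beta^2}{\|\beta\|^2}\Big\}-\|v\|^2 .
\end{equation}

Suppose that $\beta_t$ is a rotation-invariant geodesic, with squared speed $\mathsf e>0$. The invariant measures form an arc on which the metric is smooth. So the geodesic traverses this arc monotonically, is smooth in $t$, and charges both circles at all times. For $v=\dot\beta$, the maximizer $\xi=\beta\psi$ in \eqref{eq:dual} is invariant, nonzero and orthogonal to $\beta$. Hence $\psi$ takes two different values $\psi_1(t)\ne\psi_2(t)$ on the two circles.

Let $r_1,r_2$ be the radii and let $n\ge1$. Let $\sigma_i$ be the positive multiple of $\cos(n\phi)\,d\phi$ on the $i$th circle for which $e_i=H_c\sigma_i$ has norm one. The planes $V_n=\operatorname{span}(e_1,e_2)$ are orthogonal to each other and to the invariant functions. Because $\cH$ embeds compactly in $C(Y)$, we have $\|\eta\|_\infty=o(1)\|\eta\|$ on $V_n$ as $n\to\infty$. The modified Bessel functions satisfy $I_n(x)\sim(x/2)^n/n!$, so
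\[
\ip{e_1}{e_2}=\frac{I_n(2r_1r_2/\varepsilon)}{\sqrt{I_n(2r_1^2/\varepsilon)\,I_n(2r_2^2/\varepsilon)}}\longrightarrow1 .
\]

Fix $a_1,a_2\in C_c^\infty(0,1)$, and put $\sigma=a_1\sigma_1+a_2\sigma_2$ and $h=H_c\sigma$. For small $|\tau|$, the curve $(1-\tau^2\|h\|^2)^{1/2}\beta+\tau h$ lies in $\cB$ and has the same endpoints as $\beta$. Expanding \eqref{eq:dual}, the coefficient of $\tau^2$ in its energy is
\[
\int_0^12\max_{\eta\in V_n}\Big\{2\ip{\dot h}\eta-\|\eta\|^2+\sigma(2\psi\eta-\psi^2h)+\int\frac{(\eta-\psi h)^2}\beta\,d\alpha\Big\}-\|\dot h\|^2-\mathsf e\|h\|^2\,dt .
\]
The first variation $\eta$ of the maximizer lies in $V_n$ by symmetry, and the last term comes from the normalization.

Put $a=a_1+a_2$ and $g=\psi_1a_1+\psi_2a_2$. As $n\to\infty$, the integral against $\alpha$ is $o(1)(\|\eta\|^2+\|h\|^2)$, and $\|e_1-e_2\|\to0$. So the coefficient converges to
\[
\int_0^12(\dot a+g)^2-2a\big((\psi_1+\psi_2)g-\psi_1\psi_2a\big)-\dot a^2-\mathsf ea^2\,dt .
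\]
Since $\psi_1\ne\psi_2$, the functions $a$ and $g$ can be prescribed independently. With $g=-\dot a$, the limit is at most $\int-\dot a^2+C|a\dot a|+Ca^2\,dt$, which is negative when $a$ oscillates rapidly. For such an $a$ and large $n$, this contradicts minimality.

So no geodesic is invariant. A geodesic exists, and its orbit under the connected group of rotations is a continuum of geodesics with the same endpoints. Since $\mu$ and $\nu$ can be arbitrarily close, the space is not $\CAT(K)$ for any $K$. \qed

\end{document}
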